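# The Optimal Error Constant of Langevin Monte Carlo, and $d^{1/4}$ Dimension Dependence with Averaged Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the 2-Wasserstein error of Langevin Monte Carlo (LMC) for log-smooth, log-strongly-convex targets. We show that LMC with step size $h$ samples an explicit modified target up to an error $\widetilde O(\sqrt d\,h^{3/2})$. Under the third-derivative growth condition of Li, Zha and Tao (2022), this error is $\widetilde O(\sqrt d\,h^2)$. Two improvements of their mixing time bound follow. First, the condition number enters the leading term as $\sqrt\kappa$, in place of their $\kappa^2$ and the best known $\kappa$. With a new lower bound, this determines the worst-case first-order error constant of LMC up to a universal factor. Second, averaging consecutive noise vectors, as proposed by Leimkuhler and Matthews, lowers the mixing time from $\widetilde O(\sqrt d/\epsilon)$ to $\widetilde O(d^{1/4}/\epsilon^{1/2})$ under the same assumptions, and to $\widetilde O(d^{1/3}/\epsilon^{2/3})$ without the growth condition. Both rates are optimal for that scheme, and neither requires a warm start.

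## 1 Introduction

LMC draws approximate samples from $\mu\propto e^{-f}$ on $\mathbb R^d$ by adding Gaussian noise to gradient descent. Its bias limits the step size, and hence decides how the cost scales with the dimension $d$, the accuracy $\epsilon$ and the condition number $\kappa=L/m$. Here $f$ is $m$-strongly convex and $L$-smooth.

Early analyses gave a 2-Wasserstein mixing time of $\widetilde O(d/\epsilon^2)$ (Dalalyan, 2017), or $\widetilde O(d/\epsilon)$ for a Lipschitz Hessian (Durmus and Moulines, 2019). Li, Zha and Tao (2022) assumed $|\nabla\Delta f(x)|\le G(1+|x|)$ and bounded the bias by $C_{\rm LMC}h$, with $C_{\rm LMC}$ of order $(L^2+G)m^{-3/2}\sqrt d$. The resulting mixing time is $\widetilde O(\sqrt d/\epsilon)$. They showed that this order in $d$ and $\epsilon$ is optimal, and left the dependence on $\kappa$ open. Dalalyan and Karagulyan (2026) improved the constant under a similar condition. Pedrotti and Whalley (2026) then proved the bias bound $6hL\sqrt{d/m}$ with no third-derivative condition, which is the current benchmark.

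All these bounds are of first order in $h$. We identify the first-order error explicitly and bound what remains, still with dimension dependence $\sqrt d$.

**Our contributions.** Let $\gamma_v=\mathcal N(0,vI)$.

1. *A modified target.* The long-time law of LMC is within $\widetilde O(\sqrt d\,h^{3/2})$ of the probability measure proportional to $e^{-f*\gamma_{h/2}}*\gamma_{h/2}$. Under the growth condition it is within $\widetilde O(\sqrt d\,h^2)$ (Theorem 4.1).
2. *The optimal constant.* Up to a second-order remainder, $C_{\rm LMC}$ can be replaced by $\frac14(\sqrt{Ld}+\Gamma/m)$, where $\Gamma=G(1+\sqrt{d/m})$ (Theorem 4.2). As a function of $(d,m,L,\Gamma)$, the smaller of this constant and that of Pedrotti and Whalley is optimal up to a universal factor (Theorem 4.4).
3. *Rates below $\sqrt d/\epsilon$.* With averaged noise, the modified target is $\mu$ itself. This gives the rates $d^{1/4}/\epsilon^{1/2}$ and $d^{1/3}/\epsilon^{2/3}$, with one gradient per step and matching lower bounds (Theorems 4.3 and 4.5).

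## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector or tensor, $A:B$ for the Frobenius product, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal. For matrices, $O(\cdot)$ refers to the operator norm. The symbol $\widetilde O$ hides logarithms, and $\tau_{\rm mix}(\epsilon)$ is the first $k$ at which the output law is within $\epsilon$ of $\mu$ in $W_2$. For $v\ge0$, set
$$f_v=f*\gamma_v,\qquad \pi_v\propto e^{-f_v},\qquad \mu_v=\pi_v*\gamma_v .$$
In particular $\mu_0=\mu$.

**Langevin Monte Carlo and averaged noise.** Let $\zeta_0,\zeta_1,\dots$ be i.i.d. standard Gaussian vectors, independent of $\bar x_0$. For $\sigma\in[0,1]$ consider
$$\bar x_{k+1}=\bar x_k-h\nabla f(\bar x_k)+\sqrt{2h}\Big(\tfrac{1+\sigma}2\zeta_{k+1}+\tfrac{1-\sigma}2\zeta_k\Big).\tag{1}$$
The case $\sigma=1$ is LMC. The case $\sigma=0$ is the scheme of Leimkuhler and Matthews (2013), which we call LM. For LMC we also consider the *damped output*, which changes only the last step:
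$$\bar y_k=\bar x_{k-1}-h\nabla f(\bar x_{k-1})+\sqrt{3h/2}\,\zeta_k .$$

**A common Markovian form.** Put $a=\sqrt{h/2}$ and $v=\sigma^2a^2$. With independent standard Gaussians $\xi_k,\eta_k$, define
$$Y_k=Z_k+a\xi_k,\qquad X_k=Y_k+\sigma a\eta_k,\qquad Z_{k+1}=Z_k+2a\xi_k-h\nabla f(X_k).\tag{2}$$
Then
$$X_{k+1}=X_k-h\nabla f(X_k)+a(\xi_k+\xi_{k+1})+\sigma a(\eta_{k+1}-\eta_k).\tag{3}$$
The Gaussian noise sequences in (1) and (3) have the same law. Both have covariance $2a^2(1+\sigma^2)I$ at lag zero, $a^2(1-\sigma^2)I$ at lag one, and zero at larger lags. For $\sigma=0$, (2) is the postprocessed form of LM (Vilmart, 2015). For $\sigma=1$, it presents LMC as LM run with an unbiased estimate of $\nabla f_{h/2}$ and observed through extra noise. This explains the form of $\mu_v$.

**Classical tools.** Let $\xi$ be a standard Gaussian vector.

- **(T1)** Gaussian Poincaré inequality: $\|g(\xi)-\mathbb Eg(\xi)\|\le\|\nabla g(\xi)\|$ for tensor-valued $g$.
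- **(T2)** Bessel's inequality: any square-integrable random tensor $T$ satisfies $|\mathbb E[T\otimes\xi]|\le\|T\|$ and $|\mathbb E[T\otimes(\xi\otimes\xi-I)]|\le\sqrt2\|T\|$.
- **(T3)** If $\nu_i\propto e^{-g_i}$ and $g_1$ is $m$-strongly convex, then $W_2(\nu_0,\nu_1)\le m^{-1}\|\nabla g_1-\nabla g_0\|_{L^2(\nu_0)}$. This combines the log-Sobolev and Talagrand inequalities (Otto and Villani, 2000).
- **(T4)** Let $t\mapsto V_t$ be Lipschitz from $[0,T]$ to $L^2$. If $|\frac d{dt}\mathbb E\phi(V_t)|\le K(t)\|\nabla\phi(V_t)\|$ for all $t$ and all $\phi\in C_c^\infty$, then $W_2(\mathrm{Law}\,V_0,\mathrm{Law}\,V_T)\le\int_0^TK$.

For (T4), recall that an absolutely continuous curve in $W_2$ solves the continuity equation with a velocity in the $L^2$-closure of $\{\nabla\phi\}$. The norm of this velocity is the metric speed (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1 and Proposition 8.4.5), and the hypothesis bounds it by $K(t)$.

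## 3 From Local Weak Error to Wasserstein Error

Consider a Markov chain $Z_{k+1}=\Phi(Z_k,\omega_k)$ with kernel $P$ and output $Y_k=\Phi'(Z_k,\omega_k)$. The $\omega_k$ are i.i.d. Both maps are square integrable in $\omega$, and are $C^1$ and uniformly Lipschitz in $z$. We use two conditions.

**(S) Smoothing.** For each $\phi\in C_c^\infty$, the function $\psi_n(z)=\mathbb E_z\phi(Y_n)$ belongs to $C_b^\infty$, and
$$|\nabla^j\psi_n(z)|\le c_{j,n}\big(\mathbb E_z|\nabla\phi(Y_n)|^2\big)^{1/2},\qquad j=1,2,3.$$

**(E) Local weak error at $\rho$.** There are square-integrable random vectors $S^0,\dots,S^J$ with $S^0\sim\rho$ and $S^J\sim\rho P$ such that the following holds. For all $i$, all $\theta\in[0,1]$ and all $\psi\in C_b^\infty$, the point $S=(1-\theta)S^{i-1}+\theta S^i$ satisfies
$$\big|\mathbb E[\nabla\psi(S)\cdot(S^i-S^{i-1})]\big|\le\sum_{j=1}^3\alpha_j\|\nabla^j\psi(S)\| .$$

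**Theorem 3.1 (Global Error: General Case).** *Suppose (S) and (E) hold and $Z_0\sim\rho$. Then for every $k$,*
$$W_2(\mathrm{Law}\,Y_k,\mathrm{Law}\,Y_0)\le J\sum_{n<k}\sum_{j=1}^3\alpha_jc_{j,n}.$$

**Remark (what is new).** Telescoping local weak errors is classical (Talay and Tubaro, 1990). Derivative estimates have been converted into $W_2$ bounds by Kuwada (2010) and, within Stein's method, by Bonis (2020). We claim little novelty for Theorem 3.1 itself. The work lies in verifying (S) with dimension-free constants and (E) with constants of order $\sqrt d$, when only the Hessian of $f$ is bounded.

## 4 Non-Asymptotic Analysis of Langevin Monte Carlo

We place the minimizer of $f$ at the origin.

**A1 (Smoothness and Strong Convexity).** $f\in C^2$ and $mI\preceq\nabla^2f\preceq LI$, with $m>0$.

**A2 (Growth of the Third Derivative).** $f\in C^3$ and $|\nabla\Delta f(x)|\le G_0+G_1|x|$.

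Set $\Gamma=G_0+G_1\sqrt{d/m}$, and set $\Gamma=\infty$ when A2 is not assumed. Li, Zha and Tao take $G_0=G_1=G$. Dalalyan and Karagulyan take $G_1=0$ and $G_0$ of order $\sqrt d$. In both settings $\Gamma$ is of order $\sqrt d$, and this is understood whenever we quote a rate under A2 in terms of $d$ and $\epsilon$ alone. Define
$$\Lambda_1=L\sqrt{d/h},\qquad\Lambda_2=L^{3/2}\sqrt d+\Gamma,\qquad\Lambda=\min\{\Lambda_1,\Lambda_2\},\qquad R_0=\|\bar x_0\|+3\sqrt{d/m}.$$

**Theorem 4.1 (Non-Asymptotic Error Bound: Modified Target).** *There are universal $c,C>0$ with the following property. Assume A1, let $0<h\le c/L$ and $\sigma\in[0,1]$, and put $v=\sigma^2h/2$. Then for all $k\ge0$,*
$$W_2(\mathrm{Law}\,\bar x_k,\mu_v)\le R_0e^{-mkh}+C\kappa\Lambda h^2\log\frac1{hL}.$$
*For $\sigma=1$ and $k\ge1$, the same bound holds for $W_2(\mathrm{Law}\,\bar y_k,\pi_{h/2})$.*

Thus, for every target satisfying A1, the bias of LMC equals $W_2(\mu_{h/2},\mu)$ up to the last term. Estimating this distance gives the next result.

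**Theorem 4.2 (Non-Asymptotic Error Bound: LMC and LM).** *Assume A1 and A2, and let $0<h\le c/L$. Then*
$$W_2(\mathrm{Law}\,\bar x_k,\mu)\le R_0e^{-mkh}+\frac{\sigma^2h}4\Big(\sqrt{Ld}+\frac\Gamma m\Big)+C\kappa\big(L^{3/2}\sqrt d+\Gamma\big)h^2\log\frac1{hL}.$$
*For the damped output of LMC, the term $\sqrt{Ld}$ can be deleted.*

Li, Zha and Tao work with $h\le1/(4\kappa L)$. In that range the remainder is at most the first-order term of LMC times $C\log\frac1{hL}$.

Mixing times are easiest to compare through the scale-free quantities
$$r=\frac{\sqrt{d/m}}\epsilon,\qquad\kappa_3=\frac\Gamma{m^{3/2}\sqrt d}.$$

**Theorem 4.3 (Upper Bound of Mixing Time).** *Let $r\ge1$. With a suitable constant step size, $\tau_{\rm mix}(\epsilon)$ obeys the bounds in the last four rows of Table 1, up to factors polylogarithmic in $\kappa$, $\kappa_3$, $r$ and $R_0/\epsilon$.*

| Reference | Algorithm | Assumptions | Mixing time, $\widetilde O(\cdot)$ |
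|---|---|---|---|
| Li, Zha and Tao (2022) | LMC | A1, A2 with $G_0=G_1$ | $(\kappa^2+\kappa_3)\,r$ |
| Dalalyan and Karagulyan (2026) | LMC | A1, A2 with $G_1=0$ | $(\kappa^{3/2}+\kappa_3)\,r$ |
| Pedrotti and Whalley (2026) | LMC | A1 | $\kappa r$ |
| This work | LMC | A1, A2 | $(\sqrt\kappa+\kappa_3)\,r+\kappa^{5/4}\sqrt r$ |
| This work | LMC, damped output | A1, A2 | $\kappa_3r+\kappa^{5/4}\sqrt r$ |
| This work | LM | A1, A2 | $(\kappa^{5/4}+\sqrt{\kappa\kappa_3})\sqrt r$ |
| This work | LM | A1 | $\kappa^{4/3}r^{2/3}$ |

*Table 1: Mixing times in $W_2$. The first row assumes $1+\|\bar x_0\|^2\lesssim d/m$. The second is the worst-case form of a bound stated with average smoothness.*

**Optimality.** Let $\hat\mu_h$ denote the invariant law of LMC.

**Theorem 4.4 (Lower Bound of the Error Constant).** *For all $d\ge2$, $0<m\le L$ and $\Gamma\ge0$, some $f$ satisfies A1, satisfies A2 with $(G_0,G_1)=(\Gamma,0)$, and has*
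$$\liminf_{h\to0}\frac{W_2(\hat\mu_h,\mu)}h\ge c\Big(\sqrt{Ld}+\min\Big\{\frac\Gamma m,\;L\sqrt{\frac dm}\Big\}\Big).$$

Pedrotti and Whalley (2026, Theorem 1) prove $W_2(\hat\mu_h,\mu)\le6hL\sqrt{d/m}$ under A1 for $h\le1/L$. That bound and Theorem 4.2 together match Theorem 4.4 in all four parameters.

**Theorem 4.5 (Lower Bound of Mixing Time).** *Let $\epsilon\le c\sqrt d$ and $\bar x_0=(1,\dots,1)$. There are two potentials satisfying A1 with $m=\frac12$ and $L=\frac32$, the second also satisfying $|\nabla\Delta f(x)|\le|x|$, such that for every $h>0$ and $\sigma\in[0,1]$ the iterates (1) have, respectively,*
$$\tau_{\rm mix}(\epsilon)\ge c\,d^{1/3}\epsilon^{-2/3}\qquad\text{and}\qquad\tau_{\rm mix}(\epsilon)\ge c\,d^{1/4}\epsilon^{-1/2}.$$

Both LM rates are therefore optimal in $d$ and $\epsilon$, up to logarithms. In particular A2 changes the exponents for LM, although it does not for LMC.

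**Discussion.** Formally, $-\log\mu_{h/2}=f+\frac h2\Delta f-\frac h4|\nabla f|^2+\text{const}+O(h^2)$. This first-order correction is classical in lattice field theory (Batrouni et al., 1985). The second-order weak accuracy of LM for smooth potentials is also known (Leimkuhler, Matthews and Tretyakov, 2014; Vilmart, 2015), and Ye et al. (2026) treat a stochastic-gradient version. What Theorem 4.1 adds is a $W_2$ bound with dimension dependence $\sqrt d$ under A1, or A1 and A2, alone.

Similar exponents occur for other algorithms. The kinetic UBU scheme attains $d^{1/4}\epsilon^{-1/2}$ under a strengthened Hessian Lipschitz condition (Sanz-Serna and Zygalakis, 2021; Paulin and Whalley, 2024). For the overdamped Poisson midpoint method, Srinivasan and Nagaraj (2025) obtain $(\kappa^{4/3}+\kappa d^{1/3})r^{2/3}$, and Chen et al. (2026) study the sharp dimension dependence of midpoint methods. With unrestricted computation between queries, even subpolynomial query complexity is possible at constant total variation accuracy (OpenAI, 2026). Our optimality statements concern the recursion (1) only.

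## 5 Examples

**Isotropic Gaussian.** For $f=L|x|^2/2$, the law $\hat\mu_h$ has coordinate variance $1/(L(1-hL/2))$, while $\mu_{h/2}$ has coordinate variance $1/L+h/2$. As $h\to0$,
$$W_2(\hat\mu_h,\mu)\sim\tfrac14h\sqrt{Ld},\qquad W_2(\hat\mu_h,\mu_{h/2})\sim\tfrac18h^2L^{3/2}\sqrt d.\tag{4}$$
So the factor $\frac14$ in Theorem 4.2 is exact, and the remainder has the right order up to the logarithm.

**Log-sum-exp.** Let $f=\frac12x^\top Ax+\log\sum_ie^{x_i}$ with $I\preceq A\preceq(L-1)I$. This is an anisotropic version of a test potential of Li, Zha and Tao. If $s(x)$ is the softmax vector, then $\Delta f=\operatorname{tr}A+1-|s|^2$, so we may take $\Gamma=2$. LMC with the damped output then mixes in $\widetilde O(\epsilon^{-1}+L^{5/4}d^{1/4}\epsilon^{-1/2})$ steps.

## 6 Conclusion

An explicit modified target describes LMC beyond first order, with an error proportional to $\sqrt d$. It yields the optimal first-order error constant of LMC and the optimal $(d,\epsilon)$ exponents of LM.

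We do not claim that the factor $\kappa\log\frac1{hL}$ in the remainder is optimal. Because of it, our LMC bound improves on $\kappa r$ only when $r\gg\sqrt\kappa$ (and $\kappa_3\ll\kappa$, which Theorem 4.4 shows is necessary). Likewise, the LM bound under A1 improves on it only when $r\gg\kappa$. Reducing this factor and relaxing strong convexity are left open.

## A Proof of Results in Section 3

**Proof of Theorem 3.1.** Fix $n$ and $i$. Start the chain at $S=(1-\theta)S^{i-1}+\theta S^i$, using fresh noise that does not depend on $\theta$. Let $V_\theta$ be its $n$-th output. The curve $V_\theta$ is Lipschitz in $L^2$, and $\mathbb E\phi(V_\theta)=\mathbb E\psi_n(S)$. By (E) and then (S),
$$\Big|\frac d{d\theta}\mathbb E\phi(V_\theta)\Big|\le\sum_j\alpha_j\|\nabla^j\psi_n(S)\|\le\sum_j\alpha_jc_{j,n}\|\nabla\phi(V_\theta)\|.$$
Apply (T4) on each of the $J$ segments. Starting from $S^0$ gives the law of $Y_n$, and starting from $S^J$ gives the law of $Y_{n+1}$. These two laws are therefore within $J\sum_j\alpha_jc_{j,n}$ of each other. Sum over $n<k$. ∎

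## B Proof of Results in Section 4

### B.1 Preparation

The potential $f_v$ satisfies A1. Let $x_v$ be its minimizer. Since $f\le f_v\le f+Lvd/2$, we have
$$\tfrac m2|x_v|^2\le f(x_v)-f(0)\le f_v(0)-f(0)\le Lvd/2 .$$
For $q\sim\pi_v$, integration by parts gives $m\|q-x_v\|^2\le d$ and $\|\nabla f_v(q)\|^2=\mathbb E\Delta f_v(q)$. Hence, for $v\le1/L$,
$$\|q\|\le2\sqrt{d/m},\qquad\|\nabla f_v(q)\|\le\sqrt{Ld}.\tag{5}$$
Under A2, the heat equation and Jensen's inequality give
$$\partial_s\nabla f_s=\tfrac12\nabla\Delta f_s,\qquad|\nabla\Delta f_s(x)|\le G_0+G_1\sqrt{|x|^2+sd}.\tag{6}$$

It suffices to prove Theorem 4.1 when $f$ is smooth and all its derivatives of order at least two are bounded. Indeed, $f_\delta(\cdot+x_\delta)$ has these properties and satisfies A1. By (6), its constant $\Gamma$ can be chosen to converge to that of $f$ as $\delta\to0$. Its gradient converges uniformly to $\nabla f$. So the iterates converge in $L^2$, and the modified targets converge in $W_2$ by (T3).

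Appendices C and D assume this regularity, which justifies the differentiations and integrations by parts there. They also use $L^{3/2}\sqrt d\le\Lambda$, which holds because $hL\le1$.

### B.2 Proof of Theorem 4.1

Let $\rho$ be the law of $q-\frac{a^2}2\nabla f_v(q)$ with $q\sim\pi_v$, and run (2) from $Z_0\sim\rho$. Put $t_n=(n+1)a^2$. Theorem 3.1, with Lemmas D.1 and D.3, gives
$$W_2(\mathrm{Law}\,Y_k,\mathrm{Law}\,Y_0)\lesssim h^3\Lambda\sum_{n\ge0}e^{-mhn}\Big(\frac1{t_n}+L\log\frac1{hL}\Big)\lesssim\kappa\Lambda h^2\log\frac1{hL}.$$
For the last step, the terms $1/t_n$ with $n\le1/(hL)$ sum to $O(h^{-1}\log\frac1{hL})$, and each later one is at most $2L$.

By Lemma D.2, the same bound holds for $W_2(\mathrm{Law}\,Y_k,\pi_v)$. Since $\eta_k$ is independent of $Y_k$, it also holds for $W_2(\mathrm{Law}\,X_k,\mu_v)$.

Now take $\bar x_0$ independent of all these variables, and drive (1) with the noise of (3). This does not change the law of the iterates. The map $x\mapsto x-h\nabla f(x)$ is $(1-mh)$-Lipschitz, and $\|X_0\|\le3\sqrt{d/m}$ by (5). Thus $\|\bar x_k-X_k\|\le R_0e^{-mkh}$, which proves the first claim.

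For $\sigma=1$, removing $a\eta_k$ from the last noise vector leaves $a(\xi_{k-1}-\eta_{k-1}+\xi_k)$. This vector has covariance $\frac{3h}2I$ and is independent of the earlier noise vectors. So $\bar x_k-a\eta_k$ has the law of $\bar y_k$. It differs from $Y_k$ by $\bar x_k-X_k$, which proves the second claim. ∎

### B.3 Proof of Theorems 4.2 and 4.3

For independent $q\sim\pi_v$ and $\eta\sim\gamma_1$, integration by parts in $\eta$ and then in $q$ gives
$$\tfrac d{dt}\mathbb E\phi(q+t\eta)=t\,\mathbb E\Delta\phi(q+t\eta)=t\,\mathbb E[\nabla\phi(q+t\eta)\cdot\nabla f_v(q)].$$
By (T4) on $[0,\sqrt v]$ and (5), $W_2(\mu_v,\pi_v)\le\frac v2\sqrt{Ld}$. By (T3), (6) and $\mathbb E_\mu|x|^2\le d/m$,
$$W_2(\pi_v,\mu)\le\frac v{2m}\Big(G_0+G_1\sqrt{d/m+vd}\Big)\le\frac{v\Gamma}{2m}+\frac{v^2\Gamma}4 .$$
Adding these bounds to Theorem 4.1 proves Theorem 4.2. The damped output needs only the second one.

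For Theorem 4.3, choose $h\le c/L$ so that each non-exponential error term is at most $\epsilon/3$, and take $k=\lceil(mh)^{-1}\log(3R_0/\epsilon)\rceil$. Theorem 4.2 allows
$$\frac1{mh}=\widetilde O\Big(\kappa+\sigma^2(\sqrt\kappa+\kappa_3)r+\sqrt{\kappa(\kappa^{3/2}+\kappa_3)r}\Big),$$
without the term $\sqrt\kappa\,r$ for the damped output. When $\sigma=1$, simplify using $\sqrt{\kappa\kappa_3r}\le\kappa+\kappa_3r$. For LM under A1, Theorem 4.1 with $\Lambda\le\Lambda_1$ allows $1/(mh)=\widetilde O(\kappa^{4/3}r^{2/3})$. ∎

### B.4 Proof of Theorem 4.4

Rescale so that $m=1$, and put $g=\min\{\kappa_3,\kappa\}$. The desired bound is then $c\sqrt d(\sqrt\kappa+g)$. If $g\le C\sqrt\kappa$, it follows from (4). We may therefore assume that $g$ and $\kappa$ exceed a large universal constant.

*The potential.* For $z=(x,y)\in\mathbb R^2$, set
$$\Psi(z)=\chi(z)\frac{y^2}{2(2+x)}+A\,\vartheta(|z|).$$
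Here $\chi$ is a smooth cutoff, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge\frac32$. The smooth function $\vartheta$ vanishes on $[0,\frac12]$, and $\vartheta''$ is positive on $(\frac12,2)$ and zero elsewhere.

The function $y^2/(2+x)$ is convex for $x>-2$. The function $\vartheta(|z|)$ is convex, with a positive definite Hessian on $1\le|z|\le\frac32$. So $\Psi$ is convex for a large universal $A$. Also $\nabla^2\Psi\preceq BI$ and $|\nabla\Delta\Psi|\le B$ for a universal $B$. Define
$$U(z)=\tfrac12|z|^2+\beta\delta^{-2}\Psi(\delta z),\qquad\beta=\frac{\kappa-1}B,\qquad\delta=\frac g{4\kappa}.$$
Then $I\preceq\nabla^2U\preceq\kappa I$, $|\nabla\Delta U|\le g$ and $\beta\delta\asymp g$. Let $f$ be the sum of $\lfloor d/2\rfloor$ copies of $U$ in disjoint coordinates, plus $x_d^2/2$ if $d$ is odd. It satisfies A1 and A2 as required.

*One block.* Let $(x,y)$ have density proportional to $e^{-U}$. On $[-1,1]^2$,
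$$U=\tfrac12x^2+\tfrac12\lambda(x)y^2,\qquad\lambda(x)=1+\frac\beta{2+\delta x}\asymp\kappa .$$
For $|x|\le1\le|y|$, convexity in $y$ gives $U\ge\frac12x^2+\frac12\lambda(x)|y|$. Given $x\in[-1,1]$, the event $|y|>1$ therefore has probability $O(e^{-\lambda/2})$. On its complement $\Delta U=1+\lambda+\frac12\lambda''y^2$ with $\lambda''\lesssim\lambda$, and $0\le\Delta U\le2\kappa$ everywhere. Hence
$$\mathbb E[\Delta U\mid x]=\lambda(x)+O(1),\qquad|x|\le1.$$

The same estimates show that the density $p$ of $x$ satisfies $p\asymp p(0)$ on $[-1,1]$. By Prékopa's theorem, $\log p+x^2/2$ is concave, so $p(x)\le p(0)e^{C|x|-x^2/2}$ for $|x|\ge1$. Thus $p\asymp1$ on $[-1,1]$.

By weighting a positive bump in $(0,1)$ against a negative bump in $(-1,0)$, we obtain a smooth $\varphi$ supported in $[-1,1]$ such that
$$\mathbb E\varphi(x)=0,\qquad x\varphi(x)\ge0,\qquad\mathbb E[x\varphi(x)]\asymp1,\qquad|\varphi|+|\varphi'|+|\varphi''|\lesssim1 .$$
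For this block,
$$\frac d{dv}\Big|_{v=0}\int\varphi\,d\mu_v=\tfrac12\mathbb E\varphi''-\tfrac12\mathbb E[\varphi\,\Delta U]=\tfrac12\mathbb E\big[\varphi(x)(\lambda(0)-\lambda(x))\big]+O(1)\gtrsim g .$$
So each block contributes at least $cgv$ to the distance $W_2$ for small $v$. Since $W_2^2$ is additive over products, $W_2(\mu_{h/2},\mu)\gtrsim gh\sqrt d$ for small $h$. Finally, letting $k\to\infty$ in Theorem 4.1 gives $W_2(\hat\mu_h,\mu_{h/2})=o(h)$. ∎

### B.5 Proof of Theorem 4.5

Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$. For $j\in\{2,3\}$ and $\omega\ge1$, let
$$U(x)=\tfrac12x^2-\delta\omega^{-j}\chi(x)\cos\omega x,\qquad f(x)=\sum_iU(x_i).$$
For a small universal $\delta$, we have $|U''-1|\le\frac12$ and $|U'(x)-x|\le1/\omega$. When $j=3$, we also have $|U'''(x)|\le|x|$, so $|\nabla\Delta f(x)|\le|x|$.

Let $\nu\propto e^{-U}$. Expanding the exponential and using the Riemann–Lebesgue lemma gives
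$$\omega^j\,\mathbb E_\nu\cos\omega x\to\frac\delta2\int\chi\,d\gamma_1\qquad(\omega\to\infty).$$
So there is a universal $c_1\in(0,1]$ such that $\mathbb E_\nu\cos\omega x\ge2c_1\omega^{-j}$ and $|\mathbb E_\nu x|\le1/\omega$ for large $\omega$. Define $\omega$ by $\epsilon=c_1\sqrt d\,\omega^{-j-1}$. It is large because $\epsilon\le c\sqrt d$.

Suppose $W_2(\mathrm{Law}\,\bar x_k,\mu)\le\epsilon$, and let $x_k$ be the first coordinate of $\bar x_k$. Both measures are products of identical factors, so $W_2(\mathrm{Law}\,x_k,\nu)\le c_1\omega^{-j-1}$. It follows that
$$\mathbb E\cos\omega x_k\ge c_1\omega^{-j},\qquad|\mathbb Ex_k|\le2/\omega .$$
The second inequality forces $k\ge1$. Then $x_k$ has an independent Gaussian summand of variance at least $h/2$, so $|\mathbb E\cos\omega x_k|\le e^{-h\omega^2/4}$. The first inequality now gives $h\le16\omega^{-2}\log\omega\le\frac12$.

Taking means in (1) gives $\mathbb Ex_k\ge(1-h)^k-1/\omega$. Hence $(1-h)^k\le3/\omega$, and
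$$k\ge\frac{\log(\omega/3)}{2h}\gtrsim\omega^2\asymp(\sqrt d/\epsilon)^{2/(j+1)} .$$
The choices $j=2$ and $j=3$ give the two claims. ∎

## C Some Properties of Hamiltonian Dynamics

We compare one step of (2) with an exact Hamiltonian trajectory in equilibrium. Comparisons of this kind have been used for kinetic schemes, for example by Leimkuhler, Paulin and Whalley (2024).

Write $b=\nabla f_v$, $H=\nabla^2f_v$ and $\ell=\Delta b-Hb$. Let $\dot q_t=p_t$ and $\dot p_t=-b(q_t)$, with $(q_0,p_0)\sim\pi_v\otimes\gamma_1$. Abbreviate $b_t=b(q_t)$ and $H_t=H(q_t)$.

The process is stationary. So for any fixed $s$, the whole trajectory is a function of the independent pair $(q_s,p_s)\sim\pi_v\otimes\gamma_1$. By stationarity and time reversal, each pair $(q_s,q_t)$ is exchangeable.

**Lemma C.1.** *Let $|t-s|\le2a$ and $hL\le1$.*

1. *$\partial q_t/\partial q_s=I+O(hL)$ and $\partial q_t/\partial p_s=(t-s)(I+O(hL))$.*
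2. *Every tensor-valued $C^1$ function $g$ with bounded gradient satisfies $\|g(q_t)-g(q_s)\|\le|t-s|\,\|\nabla g(q_0)\|$. In particular $\|b_t-b_s\|\le2aL\sqrt d$.*
3. *Under A2, $\|\ell(q_0)\|+\|\nabla H(q_0)\|+\|\ddot b_t\|\lesssim\Lambda_2$.*
4. *$\|H_t-H_s\|\lesssim a\Lambda$.*

*Proof.* Both Jacobians in part 1 solve $\ddot J=-H_tJ$, so Gronwall's inequality gives the claim. For part 2, $\frac d{dt}g(q_t)=\nabla g(q_t)p_t$ has $L^2$ norm $\|\nabla g(q_0)\|$.

For part 3, (5) and (6) give $\|\ell(q_0)\|\lesssim\Lambda_2$. With $\mathcal L=\Delta-b\cdot\nabla$, Bochner's identity reads
$$\int(\mathcal Lg)^2d\pi_v=\int\big(|\nabla^2g|^2+\nabla g\cdot H\nabla g\big)d\pi_v .$$
Applied to the components of $b$, it gives $\|\nabla H(q_0)\|\le\|\ell(q_0)\|$. Next, $\ddot b_t=\nabla^2b(q_t)[p_t,p_t]-H_tb_t$. Averaging over $p_t$ gives $\|\ddot b_t\|^2=\|\ell(q_0)\|^2+2\|\nabla H(q_0)\|^2$.

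Part 4 holds with $\Lambda_1$ because $|H|\le L\sqrt d$. It holds with $\Lambda_2$ by parts 2 and 3. ∎

## D Some Properties of the Algorithm

Realize $Z_0\sim\rho$ as $Z=q_0-\frac{a^2}2b_0$, and take $\xi_0=p_0$. Since $q_t=q_0+tp_0-\int_0^t(t-s)b_s\,ds$, we have
$$Y_0=q_a+u,\qquad u=\int_0^a(a-t)(b_t-b_0)\,dt,\qquad\|u\|\lesssim a^3L\sqrt d.\tag{7}$$

### D.1 Local Weak Error

**Lemma D.1.** *Condition (E) holds with $J=3$ and $(\alpha_1,\alpha_2,\alpha_3)=Ch^3\Lambda\,(L,\sqrt L,1)$.*

*Proof.* Take
$$\begin{aligned}
S^0&=q_{2a}-\tfrac{a^2}2b_{2a},&S^1&=Z+2ap_0-hb(q_a),\\
S^2&=Z+2ap_0-hb(Y_0),&S^3&=Z+2ap_0-h\nabla f(Y_0+\sigma a\eta_0).
\end{aligned}$$
Then $S^0\sim\rho$ and $S^3\sim\rho P$. On each segment, fix $\theta$ and write $N_j=\|\nabla^j\psi(S)\|$.

**First segment.** Since $h=2a^2$, the increment is $D=S^1-S^0=\int b_t\,\varpi(dt)$, where
$$\varpi=(2a-t)\mathbf 1_{[0,2a]}\,dt+\tfrac{a^2}2(\delta_{2a}-\delta_0)-2a^2\delta_a .$$
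This signed measure has total variation $5a^2$, and
$$\int\varpi(dt)=0,\qquad\int(2a-t)^2\varpi(dt)=4a^4-2a^4-2a^4=0.\tag{8}$$
The first identity and Lemma C.1(2) give $\|D\|\lesssim a^3L\sqrt d$.

Regard $S=S^0+\theta D$ as a function of $(q,p)=(q_{2a},p_{2a})$. By Lemma C.1(1), $\partial_qS=I+O(hL)$ and $\partial_pS=O(a^3L)$. Define
$$F(q)=\mathbb E[\nabla\psi(S)\mid q],\qquad M(q)=\mathbb E[\nabla^2\psi(S)\mid q].$$
Then $\|M(q)\|\le N_2$. By (T1) in $p$ and the chain rule,
$$\|\nabla\psi(S)-F(q)\|\lesssim a^3LN_2,\qquad\|\nabla F(q)-M(q)\|\lesssim hLN_2,\qquad\|\nabla M(q)\|\lesssim N_3 .$$
With $T(t)=\mathbb E[F(q_{2a})\cdot b_t]$, the first of these bounds yields
$$\mathbb E[\nabla\psi(S)\cdot D]=\int T(t)\,\varpi(dt)+O(h^3L^2\sqrt d\,N_2).\tag{9}$$

We have $T'(t)=\mathbb E[F(q_{2a})\cdot H_tp_t]$. Integrate by parts in $p_t$ with $q_t$ fixed:
$$T'(t)=\mathbb E\Big[H_t:\Big(\nabla F(q_{2a})\frac{\partial q_{2a}}{\partial p_t}\Big)\Big]=(2a-t)\Big(\mathbb E[H_t:M(q_{2a})]+O(hL^2\sqrt d\,N_2)\Big).$$
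By exchangeability and Lemma C.1(2, 4),
$$\big|\mathbb E[(H_t-H_{2a}):M(q_{2a})]\big|=\tfrac12\big|\mathbb E[(H_t-H_{2a}):(M(q_t)-M(q_{2a}))]\big|\lesssim h\Lambda N_3 .$$
Therefore, on $[0,2a]$,
$$T(t)=T(2a)-\tfrac12(2a-t)^2\,\mathbb E[H_{2a}:M(q_{2a})]+O\big(h^2\Lambda(\sqrt LN_2+N_3)\big).$$
By (8), the first two terms integrate to zero against $\varpi$. So (9) is $O(h^3\Lambda(\sqrt LN_2+N_3))$.

**Second segment.** The increment is $-hV$, where $V=b(q_a+u)-b(q_a)$ and $\|V\|\lesssim a^3L^2\sqrt d$. Now use the coordinates $(q,p)=(q_a,p_a)$. Since $S=S^0+D-\theta hV$, Lemma C.1(1) gives $\partial_pu=O(a^3L)$ and $\partial_pS=O(a)$. By (T1) in $p$,
$$h\,|\mathbb E[\nabla\psi(S)\cdot V]|\le hN_1\|\mathbb E[V\mid q]\|+ChaN_2\|V\| .$$
The last term is $O(h^3\sqrt L\Lambda N_2)$. It remains to prove
$$\|\mathbb E[V\mid q]\|\lesssim h^2L\Lambda.\tag{10}$$
With $\Lambda_1$ in place of $\Lambda$, this follows from the bound on $\|V\|$.

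For $\Lambda_2$, assume A2. Put $\bar u=\mathbb E[u\mid q]$ and $\tilde u=u-\bar u$. By Lemma C.1(3), $b_t=b_a+(t-a)H_ap_a$ up to an $L^2$ error $O(a^2\Lambda_2)$. The term containing $p_a$ has conditional mean zero, so (7) gives $\|\bar u\|\lesssim h^2\Lambda_2$.

Let $s=h^2L$, $\tilde b=b*\gamma_s$ and $\tilde H=\nabla\tilde b$. By (5)–(7), replacing $b$ with $\tilde b$ changes $V$ by $O(s\Gamma)$ in $L^2$. Also $\|\tilde b(q+\bar u)-\tilde b(q)\|\le L\|\bar u\|$. Both errors are $O(h^2L\Lambda_2)$.

For the remaining part, fix $q$ and a unit vector $n$. Then
$$n\cdot\mathbb E[\tilde b(q+u)-\tilde b(q+\bar u)\mid q]=\int_0^1\mathbb E\big[(\tilde H(q+\bar u+\tau\tilde u)n)\cdot\tilde u\mid q\big]\,d\tau .$$
For a standard Gaussian $\zeta$, we have $\nabla(\tilde Hn)(x)=s^{-1/2}\mathbb E[H(x+\sqrt s\zeta)n\otimes\zeta]$. By (T2), its Frobenius norm is at most $L/\sqrt s$. Since $\tilde u$ is conditionally centered, the integrand is a covariance. Applying (T1) to both factors bounds it by
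$$C\,\frac L{\sqrt s}\,a^3L\cdot a^3L\sqrt d\lesssim h^2L^{5/2}\sqrt d .$$
This bound is uniform in $n$ and $q$, so (10) follows.

**Third segment.** The increment is $-h(\nabla f(Y_0+\sigma a\eta_0)-b(Y_0))$. It is centered given $(q_0,p_0)$, because $v=\sigma^2a^2$. Both the increment and $S$ are $haL$-Lipschitz in $\eta_0$. Applying (T1) in $\eta_0$ to both factors gives
$$|\mathbb E[\nabla\psi(S)\cdot(S^3-S^2)]|\le(haLN_2)(haL\sqrt d)\le h^3\sqrt L\Lambda N_2 .\qquad∎$$

### D.2 Error of the Initial Output

**Lemma D.2.** *$W_2(\mathrm{Law}\,Y_0,\pi_v)\lesssim h^2\Lambda$.*

*Proof.* With $\Lambda_1$, this follows from (7). For $\Lambda_2$, put $V_t=q_0+tp_0-\frac{t^2}2b_0$, so that $V_0\sim\pi_v$ and $V_a=Y_0$. Evaluate all derivatives of $\phi$ at $V_t$. Integration by parts in $p_0$ gives
$$\mathbb E[\nabla\phi\cdot p_0]=t\,\mathbb E\Delta\phi,\qquad\mathbb E[\nabla\phi\cdot H_0^2p_0]=t\,\mathbb E[\nabla^2\phi:H_0^2].$$
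Integration by parts in $q_0$ gives
$$\mathbb E[\nabla\phi\cdot b_0]=\mathbb E\big[\nabla^2\phi:(I-\tfrac{t^2}2H_0)\big],\qquad-\mathbb E[\nabla\phi\cdot\ell(q_0)]=\mathbb E\big[\nabla^2\phi:(H_0-\tfrac{t^2}2H_0^2)\big].$$
Combining the four identities,
$$\frac d{dt}\mathbb E\phi(V_t)=\frac{t^3}2\mathbb E[\nabla^2\phi:H_0]=\frac{t^3}2\mathbb E\Big[\nabla\phi\cdot\Big(\frac t2H_0^2p_0-\ell(q_0)\Big)\Big].$$
For $t\le a$, this is at most $Ct^3\Lambda_2\|\nabla\phi(V_t)\|$ in absolute value. Apply (T4). ∎

### D.3 Dimension-Free Smoothing

**Lemma D.3.** *Let $hL\le c$ and $t_n=(n+1)a^2$. The chain (2) satisfies (S) with*
$$c_{1,n}=e^{-mhn},\qquad c_{2,n}=Ce^{-mhn}\big(t_n^{-1/2}+\sqrt L\big),\qquad c_{3,n}=Ce^{-mhn}\Big(t_n^{-1}+L\log\frac1{hL}\Big).$$

*Proof.* All inequalities between functions are pointwise in the starting point $z$. For tensor-valued $g$, set
$$\langle g\rangle_k=(P^k|g|^2)^{1/2},\qquad[g]_j=\Big(\sum_{i=0}^ja^{2i}|\nabla^ig|^2\Big)^{1/2}.$$
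Then $|P^kg|\le\langle g\rangle_k$ and $\langle\langle g\rangle_n\rangle_k=\langle g\rangle_{n+k}$.

Put $A_i=\nabla^2f(X_i)$ and $Qw(z)=\mathbb E_z[A_0w(Z_1)]$, where $A_0$ acts on the last index of $w$. Both $P$ and $Q$ preserve $C_b^\infty$. For $g\in C_b^\infty$ and $w_k=\nabla P^kg$, the chain rule gives $w_{k+1}=Pw_k-hQw_k$. Hence
$$w_k=P^kw_0-h\sum_{i<k}P^iQw_{k-1-i}.\tag{11}$$

Substituting $y=z+a\xi_0$, we can write
$$Qw(z)=\mathbb E\int\nabla^2f(y+\sigma a\eta_0)\,w\big(2y-z-h\nabla f(y+\sigma a\eta_0)\big)\,\gamma_{a^2}(y-z)\,dy .$$
Derivatives in $z$ fall only on $w$ or on the Gaussian density. The latter produce the factors $\xi_0/a$ and $(\xi_0\otimes\xi_0-I)/a^2$. By (T2),
$$[Qw]_j\lesssim L\langle[w]_j\rangle_1,\qquad j\le2.\tag{12}$$

Let $K=\lfloor1/(hL)\rfloor$. We first show, for $j=1,2$, all $k\le K$ and all $g\in C_b^\infty$, that
$$|\nabla^jP^kg|\lesssim t_k^{-j/2}\langle[g]_j\rangle_k,\tag{13}$$
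$$|\nabla^jw_k|\lesssim\Big(t_k^{-j/2}+hL\sum_{i<k}t_i^{-j/2}\Big)\langle[w_0]_j\rangle_k.\tag{14}$$
The prefactor in (14) is $O(t_k^{-1/2})$ for $j=1$, and $O(t_k^{-1}+L\log\frac1{hL})$ for $j=2$.

**Step 1: (13) for $j=1$.** This is a discrete Bismut-type argument. By summing squares over components, we may take $g$ scalar. The case $k=0$ is immediate, so let $k\ge1$.

Let $U_i$ be the pathwise gradient of $g(Z_k)$ with respect to $Z_i$. Then
$$U_i=(I-hA_i)U_{i+1},\qquad\nabla_{\xi_i}g(Z_k)=a(U_i+U_{i+1}).$$
Integrate by parts in $\xi_i$ and average over $i<k$. This gives deterministic weights $\lambda_i\in[0,1]$ such that
$$w_k=\mathbb E_zU_0=\frac1{2ak}\mathbb E_z\Big[g(Z_k)\sum_{i<k}\xi_i\Big]-h\sum_{i<k}\lambda_i\mathbb E_z[A_iU_{i+1}].$$
By the Markov property, $U_{i+1}$ can be replaced by $w_{k-i-1}(Z_{i+1})$ in the last expectation. So (T2) yields
$$|w_k|\le t_k^{-1/2}\langle g\rangle_k+hL\sum_{n<k}\langle w_n\rangle_{k-n}.$$
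By induction, $|w_k|\le\beta_k\langle[g]_1\rangle_k$, where $\beta_k=t_k^{-1/2}+hL\sum_{n<k}\beta_n$. For $k\le K$,
$$\sum_{n<k}\beta_n\le(1+hL)^k\sum_{n<k}t_n^{-1/2}\lesssim\sqrt k/a,$$
and therefore $\beta_k\lesssim t_k^{-1/2}$.

**Step 2: (13) up to order $j$ implies (14) at order $j$.** Since $t_k\ge a^2$, (13) gives $[P^kg]_j\lesssim\langle[g]_j\rangle_k$. By (11) and (12),
$$[w_k]_j\lesssim\langle[w_0]_j\rangle_k+hL\sum_{n<k}\langle[w_n]_j\rangle_{k-n}.$$
As $khL\le1$, the same induction as in Step 1 gives
$$[w_k]_j\lesssim\langle[w_0]_j\rangle_k.\tag{15}$$
Now apply $\nabla^j$ to (11), and use (13), (12) and (15) in that order. This proves (14).

**Step 3: (13) for $j=2$.** Write $k=k_1+k_2$ with $k_1=\lfloor k/2\rfloor$, so that $t_{k_1},t_{k_2}\ge t_k/2$. Applying (14) with $j=1$ to the function $P^{k_2}g$ gives
$$|\nabla^2P^kg|\lesssim t_k^{-1/2}\langle[w_{k_2}]_1\rangle_{k_1}.$$
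By (13) and (14) with $j=1$,
$$[w_{k_2}]_1\le|w_{k_2}|+a|\nabla w_{k_2}|\lesssim t_k^{-1/2}\langle[g]_2\rangle_{k_2}.$$
Together these prove (13) for $j=2$. Step 2 then gives (14) and (15) for $j=2$.

**Step 4: all times.** Take $g=\psi_0=\phi*\gamma_{a^2}$, so that $w_n=\nabla\psi_n$. Put
$$B_n(z)=\big(\mathbb E_z|\nabla\phi(Y_n)|^2\big)^{1/2},$$
which satisfies $\langle B_n\rangle_k=B_{n+k}$. By (T2), $[w_0]_2\lesssim B_0$. Each $I-hA_i$ has operator norm at most $1-mh$, so $|w_n|\le e^{-mhn}B_n$. This gives $c_{1,n}$.

Apply (14) to $\psi_n$ with $k=K$. For $c$ small enough,
$$a|\nabla w_{n+K}|+a^2|\nabla^2w_{n+K}|\le C\sqrt{hL}\,\langle[w_n]_2\rangle_K\le\frac1{2e}\langle[w_n]_2\rangle_K .$$
We claim that $[w_n]_2\le C'e^{-mhn}B_n$ for all $n$, with a universal $C'\ge2$. Since $e^{mhK}\le e$, this holds for $n\le K$ by (15). If it holds at $n$, the last display gives
$$[w_{n+K}]_2\le(1+C'/2)\,e^{-mh(n+K)}B_{n+K},$$
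which closes the induction.

Finally, apply (14) to $\psi_{n-k}$ with $k=\min\{n,K\}$. Since $t_K\ge1/(2L)$, this gives the stated $c_{2,n}$ and $c_{3,n}$. ∎
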